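# Matrix Control Barrier Functions Preserve the Equilibria of a Safety Filter but Can Change Their Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety filters built from control barrier functions (CBFs) can have undesirable equilibria. Replacing a scalar CBF by an equivalent one for the same safe set is known to change neither the location nor the linearized stability of these equilibria. The same set can also be described by matrix-valued CBFs. We ask whether that choice matters when the plant, the nominal controller, the filter's cost and the safe set are fixed. For strict $C^2$ barriers and $C^1$ class-$\mathcal K$ functions with positive slope at zero, we show that: (i) all barriers give the same equilibria; (ii) at an undesirable equilibrium where the barrier is regular, which is automatic if its zero eigenvalue is simple, the choice enters the tangential linearization through one positive semidefinite matrix; and (iii) among regular barriers that make the equilibrium hyperbolic, the number of unstable eigenvalues either is fixed or takes every value allowed by parity and by the uncontrollable modes. An explicit test decides between the two cases. Finally, we give a linear system with a convex obstacle for which every such scalar CBF produces a stable deadlock, whereas a $2\times2$ matrix CBF of the same safe set makes the origin almost globally asymptotically stable.

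**Keywords:** Safety filters, matrix control barrier functions, undesirable equilibria, matrix inertia.

## 1 Introduction

A safety filter corrects a nominal controller by the smallest amount that satisfies a control barrier function (CBF) inequality [2]. The correction can bring the system to rest on the boundary of the safe set. If such an undesirable equilibrium is stable, the result is a deadlock that small perturbations do not resolve.

Since a safe set has many CBFs, one may try to remove a deadlock by choosing another. Chen, Mestres, Cortés and Dall'Anese [1] showed that this fails for scalar CBFs: the equilibria do not move, and equivalent CBFs give them the same linearized stability. Safe sets can, however, also be described by matrix inequalities and enforced with matrix CBFs [10]. This paper asks whether stability remains a property of the safe set once these descriptions are allowed. We show that it does not, and we determine how much of it the barrier can change.

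#### Literature Review

Undesirable equilibria of CBF-based controllers are studied in [3, 4, 5]. For linear plants with affine constraints, [6, 7] analyze the closed loop in detail, and [8] describes how the region of attraction of a planar system depends on the CBF gain. The work [9] uses policy optimization to eliminate stable undesirable equilibria in examples. All these works use scalar constraints. The closest one to ours is [1]. Its Corollary 4.5 gives the independence of the boundary equilibria, and its Proposition 5.2 gives the independence of the tangential spectrum within an equivalence class of CBFs.

Matrix CBFs were introduced in [10] and extended to higher relative degree in [11]. The work [12] observes that the matrix inequality excludes some velocities tangent to the boundary because of its off-diagonal blocks. The same blocks cause the effect studied here. Stability results for CBF-based flows that solve optimization problems and monotone variational inequalities appear in [13, 14, 15]. To our knowledge, the dependence of the stability of undesirable equilibria on the matrix CBF has not been characterized.

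We use several classical ideas. The Schur complement reduction under nondegeneracy and strict complementarity comes from sensitivity analysis in semidefinite programming [16]. Under full actuation, our linear algebra problem concerns the inertia of a matrix multiplied by positive definite matrices. This is the subject of $H$-stability [17, 18] and, for complex matrices, of spectral variation under congruence [19]. Our Lemma 5.1 is a standard argument from that theory. The converse that we need concerns real matrices and must allow underactuation. Its proof separates time scales in the manner of Fisher and Fuller [20], and its base case is pole placement by derivative feedback [21].

#### Statement of Contributions

We consider strict $C^2$ matrix CBFs of a fixed safe set, paired with $C^1$ class-$\mathcal K$ functions of positive slope at zero. Scalar CBFs are the $1\times1$ case.

- We show that the equilibria of the filtered system do not depend on the pair (Proposition 4.1).
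- At an undesirable equilibrium where the pair is regular, we show that the tangential Jacobian is $(I+WQ)^{-1}M$. Here $M$ and $W$ do not depend on the pair. The matrix $Q\succeq0$ vanishes for scalar CBFs and can be increased arbitrarily by changing the barrier (Propositions 4.3 and 4.4).
- We determine all possible numbers of unstable eigenvalues over the regular pairs that make the equilibrium hyperbolic (Theorem 5.5). The number is fixed if $MW$ is symmetric or has semidefinite symmetric part. Otherwise, only parity and the uncontrollable modes of $(M,W)$ restrict it.
- We analyze two examples in $\mathbb R^3$. In the first, the usual linear matrix inequality for a cylinder creates stable deadlocks that no scalar pair has. In the second, a matrix CBF removes a stable deadlock common to all scalar pairs and yields almost global convergence (Proposition 6.2).

## 2 Preliminaries

### 2.1 Notation

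The space $\mathbb S^p$ of real symmetric $p\times p$ matrices carries the trace inner product $\langle\cdot,\cdot\rangle$. Adjoints are denoted by $^\top$, and $\operatorname{sym}X=(X+X^\top)/2$. We write $\mathrm dH(x)[w]$ for the derivative of $H$ at $x$ along $w$, and $\|u\|_G^2=u^\top Gu$.

The tangent cone $\mathcal T_{\mathcal S}(x)$ consists of the limits of sequences $w_j$ with $x+\epsilon_jw_j\in\mathcal S$ and $\epsilon_j\downarrow0$. The lineality space of a convex cone is the largest subspace it contains. The *index* of a square matrix is the number of its eigenvalues with positive real part, counted with multiplicity. The matrix is *hyperbolic* if no eigenvalue has zero real part. The *compression* of an operator to a subspace is its restriction followed by orthogonal projection onto that subspace.

For $\alpha:\mathbb R\to\mathbb R$ and $X\in\mathbb S^p$, the matrix $\alpha(X)$ is obtained by applying $\alpha$ to the eigenvalues of $X$. We use the Daleckii–Krein formula [22, Section V.3]. If $\alpha$ is $C^1$, then so is $X\mapsto\alpha(X)$. Its derivative at $\operatorname{diag}(\mu_1,\dots,\mu_p)$ multiplies entry $(i,j)$ by $(\alpha(\mu_i)-\alpha(\mu_j))/(\mu_i-\mu_j)$, read as $\alpha'(\mu_i)$ when $\mu_i=\mu_j$.

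### 2.2 Matrix Control Barrier Functions

Consider the system $\dot x=f(x)+g(x)u$, with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $f,g$ of class $C^1$. Fix a safe set $\mathcal S\subset\mathbb R^n$.

**Definition 1 (Strict Pair).** Let $H:\mathbb R^n\to\mathbb S^p$ be $C^2$, with $\mathcal S=\{x:H(x)\succeq0\}$. Let $\alpha$ be a $C^1$ extended class-$\mathcal K_\infty$ function with $\alpha'(0)>0$, and set
$$\Phi(x,w)=\mathrm dH(x)[w]+\alpha(H(x)).$$
We call $(H,\alpha)$ a *strict pair of size $p$* if for each $x\in\mathcal S$ there is $u$ with $\Phi(x,f(x)+g(x)u)\succ0$. The pair is *scalar* if $p=1$.

Apart from the smoothness requirements and $\alpha'(0)>0$, scalar pairs are the strict CBF pairs of [1]. Pairs with linear $\alpha$ are exponential matrix CBFs in the sense of [10, Definition 4]. The next example shows what the additional entries of $H$ do.

**Example 2.1 (Bordering a Scalar CBF).** For scalar functions $h$ and $b$, let
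$$H=\begin{bmatrix}h+b^2&b\\ b&1\end{bmatrix},\qquad \alpha(s)=as,\quad a>0 .$$
Then $H\succeq0$ exactly where $h\ge0$. Taking a Schur complement shows that $\dot H+aH\succeq0$ is equivalent to
$$\dot h+ah\ge \dot b^{\,2}/a. \tag{1}$$
The new term is quadratic in the velocity. It leaves the optimality conditions at zero velocity unchanged, but it alters their linearization. □

Fix a strict pair and $x\in\mathcal S$. Let $c=\dim\ker H(x)$, let the columns of $N$ be an orthonormal basis of this kernel, and define
$$E:\mathbb R^n\to\mathbb S^c,\qquad Ew=N^\top\mathrm dH(x)[w]N=N^\top\Phi(x,w)N. \tag{2}$$
Conditions on $Ew$ are vacuous when $c=0$.

**Lemma 2.2 (Tangent Cone of the Safe Set).** *If $Ew\succ0$, there is $\gamma>0$ such that $H(x+\epsilon w)\succeq\gamma\epsilon I$ and $\Phi(x,\epsilon w)\succeq\gamma\epsilon I$ for all small $\epsilon>0$. Moreover, $\mathcal T_{\mathcal S}(x)=\{w:Ew\succeq0\}$.*

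*Proof.* Split $\mathbb R^p$ into $\ker H(x)$ and its orthogonal complement. Both matrices have first diagonal block $\epsilon Ew+o(\epsilon)$, off-diagonal blocks $O(\epsilon)$, and a second diagonal block with a positive definite limit. A Schur complement gives the first claim.

If $x+\epsilon_jw_j\in\mathcal S$ and $w_j\to w$, then $0\preceq N^\top H(x+\epsilon_jw_j)N=\epsilon_jEw+o(\epsilon_j)$, so $Ew\succeq0$. Conversely, strictness and (2) give $\bar w$ with $E\bar w\succ0$. If $Ew\succeq0$, the first claim yields $w+\eta\bar w\in\mathcal T_{\mathcal S}(x)$ for all $\eta>0$. The tangent cone is closed, so it contains $w$. □

## 3 Problem Statement

Fix a $C^1$ nominal controller $k$ and a $C^1$ weight $G(x)\succ0$. Write $\tilde f=f+gk$ and $D=gG^{-1}g^\top$. A strict pair defines the safety filter
$$v(x)=\arg\min_u\ \tfrac12\|u\|_{G(x)}^2\quad\text{s.t.}\quad\Phi\big(x,\tilde f(x)+g(x)u\big)\succeq0, \tag{3}$$
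and the filtered system
$$\dot x=F(x):=\tilde f(x)+g(x)v(x). \tag{4}$$
Problem (3) is strictly feasible on a neighborhood of $\mathcal S$ and has a unique solution there. Following [1], an equilibrium $x_*\in\mathcal S$ of (4) is *undesirable* if $\tilde f(x_*)\ne0$.

Along a solution of (4), let $\mu(t)$ be the least eigenvalue of $H(x(t))$. At almost every $t$, and for a corresponding unit eigenvector $z$,
$$\dot\mu=z^\top\dot Hz\ge-\alpha(\mu).$$
Thus $\mu$ increases whenever it is negative, so $\mathcal S$ is forward invariant. For the same reason, a solution that tends to $x_*\in\mathcal S$ as $t\to-\infty$ lies in $\mathcal S$. Unstable manifolds are therefore contained in $\mathcal S$, and the instabilities found below occur for safe initial conditions.

With $f,g,k,G$ and $\mathcal S$ fixed, we address two questions.

1. Which features of the equilibria of (4) and of their linearizations are common to all strict pairs?
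2. Which stability types can be assigned to an undesirable equilibrium by choosing the pair?

## 4 Impact of the Matrix CBF on Equilibria and Their Linearization

We begin with a description of the equilibria that does not involve the barrier.

**Proposition 4.1 (Equilibria Are Independent of the Pair).** *For any strict pair, $x_*\in\mathcal S$ is an equilibrium of (4) if and only if there is $u_*$ such that*
$$\tilde f(x_*)+g(x_*)u_*=0,\qquad u_*^\top G(x_*)\delta\ge0\ \text{ whenever }\ g(x_*)\delta\in\mathcal T_{\mathcal S}(x_*). \tag{5}$$
*In that case $v(x_*)=u_*$. Undesirable equilibria lie in $\partial\mathcal S$.*

*Proof.* Evaluate all functions at $x_*$, and suppose $\tilde f+gu_*=0$. The input $u_*+\delta$ is feasible exactly when $\Phi(x_*,g\delta)\succeq0$, which holds for $\delta=0$. By convexity, $u_*$ is optimal exactly when $u_*^\top G\delta\ge0$ for all such $\delta$. By (2) and Lemma 2.2, these $\delta$ satisfy $g\delta\in\mathcal T_{\mathcal S}(x_*)$. Hence (5) implies optimality.

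Conversely, let $u_*$ be optimal and $g\delta\in\mathcal T_{\mathcal S}(x_*)$. Strictness gives $\bar\delta$ with $Eg\bar\delta\succ0$. For each $\eta>0$, Lemma 2.2 shows that $u_*+\epsilon(\delta+\eta\bar\delta)$ is feasible for small $\epsilon>0$. Therefore $u_*^\top G(\delta+\eta\bar\delta)\ge0$, and letting $\eta\to0$ gives (5).

At an interior point the tangent cone is $\mathbb R^n$, so (5) forces $u_*=0$. □

From now on, $x_*$ is an undesirable equilibrium, and $c,N,E$ refer to $x_*$. Note that $c\ge1$.

**Definition 2 (Regular Pair).** A strict pair is *regular at $x_*$* if $Eg(x_*):\mathbb R^m\to\mathbb S^c$ is onto and $G(x_*)u_*=g(x_*)^\top E^\top\Lambda_*$ for some $\Lambda_*\succ0$.

These are the nondegeneracy and strict complementarity conditions for (3), and $\Lambda_*$ is then unique. *Every strict pair with $c=1$ is regular.* Indeed, $Eg$ is then a nonzero functional by strictness, and (5) makes $Gu_*\ne0$ a positive multiple of $g^\top E^\top$. This covers all scalar pairs. Regular pairs with $c>1$ describe nonsmooth boundary points.

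Let the pair be regular. After a constant orthogonal change of basis in $\mathbb R^p$, which does not affect (3), we have $H(x_*)=\operatorname{diag}(0_c,C)$ with $C\succ0$ diagonal. Using the corresponding blocks, define near $x_*$
$$\hat H=H_{11}-H_{12}H_{22}^{-1}H_{21},\qquad \hat h=\langle\Lambda_*,\hat H\rangle,\qquad\Sigma=\{x:\hat H(x)=0\}.$$
Since $\mathrm d\hat H(x_*)=E$ is onto, $\Sigma$ is a $C^2$ manifold. Its tangent space at $x_*$ is $\mathcal V=\ker E$.

For $x\in\Sigma$, let $\Pi(x)$ be the projection onto $T_x\Sigma$ along $D(x)(T_x\Sigma)^\perp$. With $\hat E=\mathrm d\hat H(x)$, it equals $I-D\hat E^\top(\hat ED\hat E^\top)^{-1}\hat E$, which is well defined and $C^1$ near $x_*$ by regularity. The vector field $Y=\Pi\tilde f$ on $\Sigma$ vanishes at $x_*$, because $\tilde f(x_*)=-D(x_*)E^\top\Lambda_*$. Set
$$M=\mathrm dY(x_*):\mathcal V\to\mathcal V,\qquad W=\Pi(x_*)D(x_*). \tag{6}$$
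The matrix $W=\Pi D\Pi^\top$ is positive semidefinite, with range $\mathcal V\cap\operatorname{Im}g(x_*)$ and rank at most $m-1$. We regard it as an operator on $\mathcal V$. Thus $M$ linearizes the motion constrained to $\Sigma$, and $W$ describes the actuation that remains available along $\Sigma$.

**Lemma 4.2 (Intrinsic Tangential Data).** *The space $\mathcal V$ and the operators $M,W$ are the same for all pairs that are regular at $x_*$. Moreover, $M=\Pi(x_*)L|_{\mathcal V}$, where $L$ is the Jacobian of $\tilde f+D\nabla\hat h$ at $x_*$.*

*Proof.* Let $x\in\mathcal S$ be near $x_*$. By Lemma 2.2, the lineality space of $\mathcal T_{\mathcal S}(x)$ is the kernel of the map (2) at $x$. If $x\notin\Sigma$, then $\dim\ker H(x)<c$, so this space has codimension less than $c(c+1)/2$.

If $x\in\Sigma$, the columns of $\tilde N=[I;\,-H_{22}^{-1}H_{21}]$ span $\ker H(x)$. The map $w\mapsto\tilde N^\top\mathrm dH(x)[w]\tilde N=\mathrm d\hat H(x)[w]$ is onto, so the codimension equals $c(c+1)/2$.

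Hence, near $x_*$, the manifold $\Sigma$ consists of the points of $\mathcal S$ where the lineality space has the same dimension as at $x_*$. This description involves only $\mathcal S$, and (6) involves only $\Sigma$, $\tilde f$ and $D$.

Finally, $\nabla\hat h$ is normal to $\Sigma$, so $Y=\Pi(\tilde f+D\nabla\hat h)$ on $\Sigma$. The factor in parentheses vanishes at $x_*$, which gives the formula for $M$. □

**Proposition 4.3 (Jacobian at an Undesirable Equilibrium).** *Let $(H,\alpha)$ be regular at $x_*$. Then $F$ is $C^1$ near $x_*$, and its Jacobian $J$ at $x_*$ satisfies*
$$EJ=-\alpha'(0)E,\qquad J|_{\mathcal V}=(I+WQ)^{-1}M. \tag{7}$$
*Here $Q\succeq0$ is the symmetric operator on $\mathcal V$ defined by*
$$w^\top Qw=2\big\langle\Lambda_*,\,B(w)\alpha(C)^{-1}B(w)^\top\big\rangle,\qquad B(w)=\mathrm dH_{12}(x_*)[w]. \tag{8}$$

*Proof.* Near $(x_*,0)$ we have $\Phi_{22}\succ0$. There, the constraint $\Phi\succeq0$ is equivalent to
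$$\Psi:=\Phi_{11}-\Phi_{12}\Phi_{22}^{-1}\Phi_{21}\succeq0.$$
Since $\Phi$ is affine in $w$ with $C^1$ coefficients, both $\Psi$ and $\partial_w\Psi$ are $C^1$. Consider the equations
$$w-\tilde f(x)-D(x)\nabla_w\langle\Lambda,\Psi(x,w)\rangle=0,\qquad\Psi(x,w)=0. \tag{9}$$
They hold at $(x,w,\Lambda)=(x_*,0,\Lambda_*)$, where $\Phi_{11}=0$, $\Phi_{12}=0$ and $\Phi_{22}=\alpha(C)$.

We linearize (9) at this point in a direction $(\xi,\omega,\Gamma)$. The Daleckii–Krein formula gives
$$\mathrm d\Psi=\mathrm d\Phi_{11}=E\omega+\alpha'(0)E\xi,\qquad\mathrm d\Phi_{12}=B(\omega)+B(\xi)C^{-1}\alpha(C).$$
For fixed $z\in\mathbb R^n$,
$$\partial_w\Psi[z]=\mathrm dH_{11}(x)[z]-2\operatorname{sym}\big(\Phi_{12}\Phi_{22}^{-1}\mathrm dH_{21}(x)[z]\big)+O(\|\Phi_{12}\|^2).$$
The differential of this expression is
$$\mathrm d^2H_{11}[\xi,z]-2\operatorname{sym}\big(B(\xi)C^{-1}B(z)^\top\big)-2\operatorname{sym}\big(B(\omega)\alpha(C)^{-1}B(z)^\top\big).$$
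The first two terms together equal $\mathrm d^2\hat H(x_*)[\xi,z]$. Let $\tilde Q\in\mathbb S^n$ be defined by (8) on all of $\mathbb R^n$. The linearization of (9) is then
$$(I+D\tilde Q)\omega-DE^\top\Gamma=L\xi,\qquad E\omega=-\alpha'(0)E\xi. \tag{10}$$

If $\xi\in\mathcal V$, the second equation gives $\omega\in\mathcal V$. Applying $\Pi(x_*)$ to the first, and using that $W$ vanishes on $\mathcal V^\perp$, gives
$$(I+WQ)\omega=M\xi. \tag{11}$$
A product of two positive semidefinite operators has nonnegative eigenvalues, so $I+WQ$ is invertible. In particular, $\xi=0$ forces $\omega=0$, and then $\Gamma=0$ because $EDE^\top$ is invertible. The implicit function theorem provides a $C^1$ solution $(w(x),\Lambda(x))$ of (9) near $x_*$, with $\Lambda(x)\succ0$.

It remains to show that $w=F$. Put $u(x)=G^{-1}g^\top\nabla_w\langle\Lambda,\Psi\rangle$, so that $\tilde f+gu(x)=w(x)$. This input is feasible, and it is a stationary point of
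$$u\mapsto\tfrac12\|u\|_G^2-\langle\Lambda(x),\Psi(x,\tilde f+gu)\rangle .$$
This function is convex on the open convex set where $\Phi_{22}\succ0$, because the Schur complement is matrix concave. Since $\Psi=0$ at $u(x)$, the input $u(x)$ is a local minimizer of (3), and hence the global one. Now (10) and (11) give (7). □

By (7), the spectrum of $J$ consists of $-\alpha'(0)$, repeated $c(c+1)/2$ times, and the spectrum of $(I+WQ)^{-1}M$. Scalar pairs have $Q=0$. For them we recover the conclusion of [1, Proposition 5.2], and no equivalence assumption is needed. The next result shows that matrix pairs can increase $Q$ at will.

**Proposition 4.4 (Realization of Any Increase of $Q$).** *Let $(H,\alpha)$ have size $p$ and be regular at $x_*$, with operator $Q$. Let $Q'\succeq0$ be an operator of rank $\ell$ on $\mathcal V$, and let $\mathcal U$ be a neighborhood of $x_*$. There is a strict pair $(H',\alpha)$ of size $p+\ell$ for $\mathcal S$ that is regular at $x_*$, has operator $Q+Q'$, and defines the same filter outside $\mathcal U$.*

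*Proof.* Choose $R\in\mathbb R^{\ell\times n}$ with $\|Rw\|^2=w^\top Q'w$ on $\mathcal V$, and $e\in\mathbb R^c$ with $2e^\top\Lambda_*e=\alpha(1)$. Let $\chi$ be smooth, supported in the unit ball and equal to one near zero. For small $\rho>0$, define
$$b(x)=\chi\Big(\frac{x-x_*}{\rho}\Big)Ne\,\big(R(x-x_*)\big)^\top,\qquad H'=\begin{bmatrix}H+bb^\top&b\\ b^\top&I_\ell\end{bmatrix}.$$
Then $H'\succeq0$ exactly where $H\succeq0$. For $\|x-x_*\|>\rho$, the new constraint matrix is $\Phi'=\operatorname{diag}(\Phi,\alpha(1)I)$, so strict feasibility and the filter are unchanged there.

We check strict feasibility on the remaining ball. There is $\kappa$, independent of $\rho$, with $\|\mathrm db(x)[w]\|\le\kappa\|w\|$ and $\|b(x)\|\le\kappa\rho$. Take $\bar w=g(x_*)\bar\delta$ with $E\bar w\succ0$. By Lemma 2.2 and a Schur complement, we can fix $\epsilon>0$ so small that every matrix in the compact family
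$$\begin{bmatrix}\Phi(x_*,\epsilon\bar w)&X\\X^\top&\alpha(1)I\end{bmatrix},\qquad\|X\|\le\kappa\epsilon\|\bar w\|,$$
is positive definite. Use the constant input $u=u_*+\epsilon\bar\delta$. As $\rho\to0$, uniformly on the ball,
$$\tilde f+gu\to\epsilon\bar w,\qquad H'\to\operatorname{diag}(H(x_*),I),\qquad\mathrm d(bb^\top)\to0 .$$
Hence the distance from $\Phi'(x,\tilde f+gu)$ to this family tends to zero uniformly. The new pair is therefore strict for small $\rho$.

At $x_*$ we have $H'=\operatorname{diag}(0_c,C,I)$. The map $E$, the input $u_*$ and the multiplier $\Lambda_*$ are unchanged, so the new pair is regular. The block $B(w)$ becomes $[B(w),\ e(Rw)^\top]$, which adds $\|Rw\|^2$ to (8). □

## 5 Impact of the Matrix CBF on Stability

Section 4 reduces our second question to linear algebra. Until Theorem 5.5, let $M$ be any invertible operator on a Euclidean space of dimension $d$, and let $W\succeq0$ have rank $r$. Write
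$$\mathcal J_{M,W}(Q)=(I+WQ)^{-1}M,\qquad Q\succeq0 .$$

**Definition 3 (Rigid and Flexible Data).** We call $(M,W)$ *rigid* if $MW$ is symmetric, or if $\operatorname{sym}(MW)$ is positive or negative semidefinite. Otherwise we call it *flexible*.

We record three elementary facts.

*Parity.* Since $\det(I+WQ)>0$, the index $\nu$ of a hyperbolic $\mathcal J_{M,W}(Q)$ satisfies $(-1)^{d-\nu}\det M>0$. We call an integer $\nu\in[0,d]$ with this property *admissible* for $M$.

*Uncontrollable modes.* Let $\mathcal R=\sum_{j\ge0}M^j\operatorname{Im}W$ be the controllable subspace, and let $\bar M$ be the map that $M$ induces on the quotient by $\mathcal R$. The operator $\mathcal J=\mathcal J_{M,W}(Q)$ satisfies $\mathcal J=M-WQ\mathcal J$. It therefore preserves $\mathcal R$ and induces $\bar M$ on the quotient. Its restriction to $\mathcal R$ is $\mathcal J_{M|_{\mathcal R},W|_{\mathcal R}}$ evaluated at the compression of $Q$. Since $MW$ vanishes on $\mathcal R^\perp$ and has range in $\mathcal R$, restriction to $\mathcal R$ preserves rigidity and flexibility.

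*Composition.* For $Q_0\succeq0$, put $T=(I+WQ_0)^{-1}$, $M_0=TM$ and $W_0=TW=WT^\top$. Then $W_0=T(W+WQ_0W)T^\top\succeq0$, and
$$\mathcal J_{M,W}(Q_0+Q)=\mathcal J_{M_0,W_0}(Q),\qquad M_0W_0=T(MW)T^\top. \tag{12}$$
Passing to $(M_0,W_0)$ preserves $\operatorname{Im}W$, $\mathcal R$, $\bar M$, rigidity and flexibility.

**Lemma 5.1 (Rigid Data).** *If $(M,W)$ is rigid, then $\mathcal R=\operatorname{Im}W$ and all hyperbolic operators $\mathcal J_{M,W}(Q)$ have the same index. If $\operatorname{sym}(MW)\preceq0$, then $\mathcal J_{M,W}(Q)|_{\mathcal R}$ has index zero for every $Q\succeq0$.*

*Proof.* Let $Wq=0$. If $MW$ is symmetric, then $WM^\top q=MWq=0$. If $\operatorname{sym}(MW)$ is semidefinite, then $q^\top MWq=0$ implies $0=(MW+WM^\top)q=WM^\top q$. In both cases $M^\top$ preserves $\ker W$, so $M$ preserves $\operatorname{Im}W$.

We may thus restrict to $\mathcal R$, where $W\succ0$. There $\mathcal J_{M,W}(Q)=PA$, with $P=(W^{-1}+Q)^{-1}\succ0$ and $A=W^{-1}(MW)W^{-1}$. If $A$ is symmetric, then $PA$ is similar to $P^{1/2}AP^{1/2}$, and Sylvester's law of inertia applies. In general, $PAz=\mu z$ gives
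$$(\operatorname{Re}\mu)\,\bar z^\top P^{-1}z=\bar z^\top(\operatorname{sym}A)z .$$
If $\operatorname{sym}A$ is semidefinite, the spectrum of $PA$ therefore lies in one closed half-plane, the same for all $Q$. □

For flexible data we argue by induction on $d$. A large rank-one term in $Q$ slows the motion across a hyperplane and leaves a problem of the same form on that hyperplane. For $q$ with $Wq\ne0$, let
$$P_q=I-\frac{Wqq^\top}{q^\top Wq}$$
be the projection onto $q^\perp$ along $Wq$. Let $M_q$ and $W_q$ be the restrictions of $P_qM$ and $P_qW$ to $q^\perp$. The operator $P_qW=P_qWP_q^\top$ annihilates $q$ and has range $\operatorname{Im}W\cap q^\perp$. Hence $W_q\succeq0$ has rank $r-1$.

**Lemma 5.2 (Reduction to a Hyperplane).** *The following hold.*

*(i) $\det M_q=\det M\cdot(q^\top M^{-1}Wq)/(q^\top Wq)$.*

*(ii) Suppose that $\mathcal J_{M_q,W_q}(Q')$ is hyperbolic with index $\nu'$, and extend $Q'$ by $Q'q=0$. For large $\tau$, the operator $\mathcal J_{M,W}(Q'+\tau qq^\top)$ is hyperbolic with index $\nu'$ or $\nu'+1$.*

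*(iii) If $(M,W)$ is controllable and $2\le r<d$, then $(M_q,W_q)$ is controllable for all $q$ outside a nowhere dense set.*

*Proof.* (i) Use a basis of $q^\perp$ followed by $Wq$. In this basis, $M_q$ is the leading block of $M$, and the last diagonal entry of $M^{-1}$ is $q^\top M^{-1}Wq/q^\top Wq$. Cramer's rule gives the claim.

(ii) As $\tau\to\infty$, we have $(I+\tau Wqq^\top)^{-1}\to P_q$. By (12), the operator in question tends to $(I+P_qWQ')^{-1}P_qM$. This limit has range in $q^\perp$, and its restriction to $q^\perp$ is $\mathcal J_{M_q,W_q}(Q')$. Thus $d-1$ eigenvalues tend to those of $\mathcal J_{M_q,W_q}(Q')$. The remaining eigenvalue is the only one near zero, so it is real. It is nonzero because $M$ is invertible.

(iii) Suppose that $(M_q,W_q)$ is not controllable. The Hautus test gives $\mu\in\mathbb C$ and a nonzero $\zeta$ in the complexification of $q^\perp$ with $\zeta^\top W_q=0$ and $\zeta^\top M_q=\mu\zeta^\top$. The vector $\xi=P_q^\top\zeta$ is nonzero and satisfies $W\xi=0$. Also, $\xi^\top(M-\mu I)$ vanishes on $q^\perp$, so $(M-\mu I)^\top\xi$ is a multiple of $q$. The multiple is nonzero because $(M,W)$ is controllable.

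Consequently, $q$ lies in the image of the polynomial map $(\xi,\mu)\mapsto(M-\mu I)^\top\xi$, where $\xi$ ranges over the complexification of $\ker W$. The domain has dimension $d-r+1<d$, so some nonzero polynomial vanishes on the image. Its real zero set is nowhere dense. □

When $W$ has full rank, controllability no longer implies flexibility, and the hyperplane must be chosen differently.

**Lemma 5.3 (Choice of Hyperplane under Full Actuation).** *Let $d\ge3$, and let $M=S+K$ be invertible, with $S$ symmetric and indefinite and $K\ne0$ skew-symmetric. For either prescribed sign, there is $q$ such that $q^\top M^{-1}q$ has that sign, the form $S$ is indefinite on $q^\perp$, and the form $K$ is nonzero on $q^\perp$.*

*Proof.* We first find $v$ with
$$v^\top Sv=0,\qquad Sv\notin\operatorname{span}(M^\top v). \tag{13}$$
Suppose that there is none. Then every $v$ with $v^\top Sv=0$ and $Sv\neq0$ satisfies $Kv=\gamma(v)Sv$ for a scalar $\gamma(v)$. Since $S$ is indefinite, there are $v_1,v_2$ with $v_i^\top Sv_i=0$ and $v_1^\top Sv_2=1$. Put $\gamma=\gamma(v_1)=v_2^\top Kv_1$. Skew-symmetry gives $\gamma(v_2)=-\gamma$.

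The space $\mathcal Z=\{z:z^\top Sv_1=z^\top Sv_2=0\}$ is a complement of $\operatorname{span}(v_1,v_2)$, and it is nonzero because $d\ge3$. For $z\in\mathcal Z$, let $\sigma=z^\top Sz$ and $v=v_1+z-\frac\sigma2v_2$. Then $v^\top Sv=0$ and $v_2^\top Sv=1$, so
$$\gamma(v)=v_2^\top Kv=-(Kv_2)^\top v=\gamma .$$
Expanding $Kv=\gamma Sv$ gives $Kz=\gamma Sz-\gamma\sigma Sv_2$, and multiplying by $z^\top$ gives $\gamma\sigma=0$. Therefore
$$Kz=\gamma Sz,\qquad\gamma\,z^\top Sz=0\qquad\text{for all }z\in\mathcal Z .$$
If $\gamma=0$, then $K=0$. If $\gamma\ne0$, polarization gives $S\mathcal Z=0$, hence $K\mathcal Z=0$, and $M$ is singular. Both cases contradict the hypotheses, so (13) has a solution.

Take such a $v$ and let $q=M^\top v$. By (13), $v$ lies in $q^\perp$, is a null vector of $S$, and is not $S$-orthogonal to all of $q^\perp$. Hence $S$ is indefinite on $q^\perp$, and this persists under small changes of $q$. The substitution $q=M^\top v$ gives $q^\top M^{-1}q=v^\top Sv$ identically in $v$. Replacing $v$ by $v\pm\epsilon Sv$ therefore produces either sign.

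Finally, if the form $K$ vanishes on $q^\perp$, then $K=qw^\top-wq^\top$ for some $w$. In that case $\operatorname{Im}K$ is a plane containing $q$. Since $d\ge3$, a further small change of $q$ avoids this. □

**Proposition 5.4 (Index Assignment).** *Let $(M,W)$ be controllable and flexible. For every admissible $\nu$, there is $Q\succeq0$ of rank at most $r$ such that $\mathcal J_{M,W}(Q)$ is hyperbolic with index $\nu$.*

*Proof.* Flexibility implies $d\ge2$ and $r\ge1$. We use induction on $d$.

Suppose first that $r=1$, and write $W=bb^\top$. By pole placement, choose a vector $\kappa$ so that $A=M+b\kappa^\top$ has $\nu$ positive and $d-\nu$ negative eigenvalues. Since $\nu$ is admissible, taking them small gives $\det M/\det A>1$. Put $l^\top=-\kappa^\top A^{-1}$. Then $(I+bl^\top)A=M$, so $l^\top b=\det M/\det A-1>0$. The matrix $Q=ll^\top/(l^\top b)$ is positive semidefinite and satisfies $WQ=bl^\top$. Hence $\mathcal J_{M,W}(Q)=A$.

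Now let $r\ge2$. If $r=d$, we may assume $W=I$. Indeed, conjugating $\mathcal J_{M,W}(Q)$ by $W^{1/2}$ replaces $(M,W,Q)$ by $(W^{-1/2}MW^{1/2},I,W^{1/2}QW^{1/2})$, which changes $MW$ by a congruence.

Put $\nu'=\min\{\nu,d-1\}$. The substitution $q=M^\top v$ gives $q^\top M^{-1}Wq=v^\top MWv$, so this quadratic form takes both signs. The open set
$$\mathcal O=\{q:(-1)^{d-1-\nu'}\det M\cdot q^\top M^{-1}Wq>0\}$$
is therefore nonempty. By Lemma 5.2(i), for $q\in\mathcal O$ the operator $M_q$ is invertible and $\nu'$ is admissible for it. We claim that, for some $q\in\mathcal O$ and some $Q'\succeq0$ of rank at most $r-1$, the operator $\mathcal J_{M_q,W_q}(Q')$ is hyperbolic with index $\nu'$.

- If $r<d$, use Lemma 5.2(iii) to choose $q\in\mathcal O$ with $(M_q,W_q)$ controllable. Since $W_q$ is singular, Lemma 5.1 shows that $(M_q,W_q)$ is flexible. The induction hypothesis applies.
- If $r=d\ge3$, then $W_q=I$ and $M_q$ is the compression of $M$. Lemma 5.3 gives $q\in\mathcal O$ with $(M_q,I)$ flexible. The induction hypothesis applies again.
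- If $r=d=2$, then $M_q$ is a nonzero scalar with index $\nu'$ for every $q\in\mathcal O$. Take $Q'=0$.

Lemma 5.2(ii) now gives $Q$ of rank at most $r$ for which $\mathcal J_{M,W}(Q)$ is hyperbolic with index in $\{\nu',\nu'+1\}$. This set contains $\nu$, and parity excludes its other element. □

We return to the filtered system, with $M$ and $W$ given by (6).

**Theorem 5.5 (Stability Types Attainable by the Choice of Matrix CBF).** *Let $x_*$ be an undesirable equilibrium. Suppose that a strict pair $(H_0,\alpha_0)$ of size $p$ is regular at $x_*$ and gives a hyperbolic Jacobian of index $\nu_0$. Let $\bar\nu$ be the index of $\bar M$. Let $\mathcal I$ be the set of indices of the Jacobian at $x_*$, over all strict pairs for $\mathcal S$ that are regular at $x_*$ and make it hyperbolic.*

*(i) If $(M,W)$ is rigid, then $\mathcal I=\{\nu_0\}$.*

*(ii) If $(M,W)$ is flexible, then*
$$\mathcal I=\{\nu\in\mathbb Z:\ \bar\nu\le\nu\le\bar\nu+\dim\mathcal R,\ \ \nu\equiv\nu_0\ (\mathrm{mod}\ 2)\}.$$
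*Each of these values is attained by a pair $(H,\alpha_0)$ of size at most $p+m-1$ whose filter agrees with the original one outside any prescribed neighborhood of $x_*$.*

*Proof.* By Lemma 4.2 and Proposition 4.3, the spectrum for a regular pair consists of negative normal eigenvalues and the spectrum of $\mathcal J_{M,W}(Q)$ for some $Q\succeq0$. In particular, $M$ is invertible and $\bar M$ is hyperbolic. Part (i) follows from Lemma 5.1. The facts on parity and uncontrollable modes give the inclusion "$\subseteq$" in (ii).

For the other inclusion, let $Q_0$ be the operator of $(H_0,\alpha_0)$, and form $(M_0,W_0)$ as in (12). Its restriction to $\mathcal R$ is controllable and flexible, and $M_0|_{\mathcal R}$ is hyperbolic with index $\nu_0-\bar\nu$. For any $\nu$ in the stated set, $\nu-\bar\nu$ is thus admissible for $M_0|_{\mathcal R}$. Proposition 5.4 realizes this index with some $Q'\succeq0$ on $\mathcal R$ of rank at most $m-1$. Extend $Q'$ by zero on $\mathcal R^\perp$. By (12), $\mathcal J_{M,W}(Q_0+Q')$ is hyperbolic with index $\nu$. Proposition 4.4 provides the required pair. □

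Destabilizing a stable deadlock, when it is possible, takes only one additional row and column.

**Corollary 5.6 (Destabilization of a Deadlock).** *In the setting of Theorem 5.5, let $\nu_0=0$. Some regular pair gives the Jacobian at $x_*$ an eigenvalue with positive real part if and only if $MW+WM^\top\not\preceq0$. In that case, a pair of size $p+1$ does so. The condition holds whenever $\operatorname{Im}W$ is not invariant under $M$.*

*Proof.* Here $\bar M$ is Hurwitz, so necessity and the last claim follow from Lemma 5.1. Conversely, suppose that the condition holds. By (12) there is $v$ with $v^\top M_0W_0v>0$, and then $q=M_0^\top v$ satisfies $q^\top M_0^{-1}W_0q>0$. The inverse of $\mathcal J_{M_0,W_0}(\tau qq^\top)$ has trace
$$\operatorname{tr}M_0^{-1}+\tau\,q^\top M_0^{-1}W_0q,$$
which is positive for large $\tau$. The inverse, and hence the operator itself, then has an eigenvalue with positive real part. Apply Proposition 4.4 with $Q'=\tau qq^\top$. □

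**Remark 5.7 (Cases in Which Independence Persists).** The data are rigid if $m=1$, since then $W=0$, and if $n\le2$, since then $\dim\mathcal V\le1$. They are also rigid if $D\succ0$ and $\tilde f=-D\nabla V$ with $V$ of class $C^2$. In that case Lemma 4.2 gives the symmetric operator $MW=-W\nabla^2(V-\hat h)(x_*)W$.

For fixed $H$ and $\alpha(s)=as$, the operator (8) is proportional to $1/a$. If $M$ is hyperbolic, each regular $H$ therefore gives the index of $M$ once $a$ is large enough. □

## 6 Examples

Both examples use $\dot x=u$ in $\mathbb R^3$, the weight $G=I$, and a stable linear nominal controller. At a smooth boundary point we then have $W=I$, and $M$ is the compression of $L$ to the tangent plane.

**Example 6.1 (A Linear Matrix Inequality That Creates Deadlock).** Let $\mathcal S=\{x:x_1^2+x_3^2\le1\}$ and $k(x)=Ax$, and take
$$A=\begin{bmatrix}4&-3&3\\1&-1&1\\-12&9&-7\end{bmatrix},\qquad H(x)=\begin{bmatrix}1-x_3&x_1\\x_1&1+x_3\end{bmatrix},\qquad\alpha(s)=as .$$
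The eigenvalues of $A$ are $-1,-1,-2$. The pair is strict for all $a>0$, since $\Phi(x,-ax)=aI$.

By (5), the undesirable equilibria are the boundary points in the kernel of $A_\lambda=A-\lambda\operatorname{diag}(1,0,1)$ for some $\lambda>0$. Since $\det A_\lambda=-(\lambda-1)(\lambda-2)$, they are $\pm(1,4,3)/\sqrt{10}$ and $\pm(0,1,1)$. Lemma 4.2, applied to the scalar CBF $\det H$, shows that $M$ is the compression of $A_\lambda$. At the first two points $\det M=-1$. At the other two,
$$M=\begin{bmatrix}2&-3\\1&-1\end{bmatrix},$$
which has trace and determinant equal to one. All four equilibria are thus unstable for every scalar strict pair.

For the matrix pair at $(0,1,1)$, we have $\Lambda_*=2$, $C=2$ and $B(w)=w_1$. Hence $Q=\operatorname{diag}(2/a,0)$, and $(I+Q)^{-1}M$ has determinant $a/(a+2)$ and trace $(a-2)/(a+2)$. The same holds at $-(0,1,1)$ by symmetry. Both points are therefore exponentially stable when $0<a<2$. □

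Theorem 5.5 is local and does not say where trajectories go after a deadlock is destabilized. In the next example they reach the goal. The construction is modeled on the excitable regime of FitzHugh's system [23], with the matrix CBF supplying the slow time scale. Let
$$k(x)=\Big(\tfrac12(x_2-x_1),\ -2x_1-3x_2,\ -x_3\Big),\qquad\phi(x_2)=7-2(x_2-3)^2,$$
and let $h(x)=x_3-\phi(x_2)$ and $\mathcal S=\{h\ge0\}$. The nominal eigenvalues are $-1,-1,-5/2$. The obstacle is a convex parabolic cylinder, and $h(0)=11$.

**Proposition 6.2 (A Deadlock Removed by a Matrix CBF and by No Scalar Pair).** *For this system:*

*(i) the point $(4,4,5)$ is an exponentially stable undesirable equilibrium for every scalar strict pair;*

*(ii) for the strict pair*
$$H=\begin{bmatrix}h+16x_1^2&4x_1\\4x_1&1\end{bmatrix},\qquad\alpha(s)=s,$$
*the origin is exponentially stable and attracts Lebesgue-almost every point of $\mathcal S$.*

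*Proof.* (i) At $(4,4,5)$ we have $h=0$, $\nabla h=(0,4,1)$ and $k=-5\nabla h$, so (5) holds. Here $L=\mathrm dk+\operatorname{diag}(0,20,0)$. In the orthonormal basis $(1,0,0)$, $(0,1,-4)/\sqrt{17}$,
$$M=\begin{bmatrix}-1/2&1/(2\sqrt{17})\\-2/\sqrt{17}&1/17\end{bmatrix}.$$
Its trace is $-15/34$ and its determinant is $1/34$. Lemma 4.2 and Proposition 4.3 give the claim.

(ii) By (1), the constraint is $\dot h+h\ge16\dot x_1^2$. It holds strictly for large $\dot x_3$, so the pair is strict. The optimality conditions are
$$\dot x_1=\frac{k_1}{1+32\lambda},\quad\dot x_2=k_2-\lambda\phi',\quad\dot x_3=-x_3+\lambda,\quad\lambda=\big(\phi+\phi'\dot x_2+16\dot x_1^2\big)_+, \tag{14}$$
where $(\cdot)_+$ is the positive part. Equivalently, $\lambda\ge0$ solves
$$(1+\phi'^2)\lambda=\big(\phi+\phi'k_2+16k_1^2/(1+32\lambda)^2\big)_+ .$$
The left side has slope at least one in $\lambda$, and the right side is nonincreasing. Thus $\lambda$ is a locally Lipschitz function of $y=(x_1,x_2)$ alone, and it is smooth where positive. It vanishes near $y=0$, so the origin is exponentially stable.

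The variable $y$ obeys an autonomous planar system, and $y\to0$ implies $x_3\to0$. It suffices to prove that almost every planar solution tends to zero.

Write $s=x_2-3$ and $\psi=5x_2+\phi\phi'=(s-1)(8s^2+8s-15)$. Where $\lambda>0$, (14) gives
$$(1+\phi'^2)\dot x_2=2(x_2-x_1)-\psi-16\phi'\dot x_1^2. \tag{15}$$
Also, for $|s|\ge3$, the three inequalities
$$\lambda>0,\qquad|\dot x_1|\le|\phi'|/32,\qquad\phi'\dot x_2\le\phi'^2/32 \tag{16}$$
cannot hold together. They would give $\lambda\le\phi+3\phi'^2/64=7-5s^2/4<0$.

*Step 1: the diagonal.* The sign of $\dot x_1$ is that of $x_2-x_1$. On the diagonal $x_1=x_2$, we have $\dot x_2+\phi'(\phi+\phi'\dot x_2)_+=-5x_2$. The left side is increasing in $\dot x_2$, so $\dot x_2$ has the sign of $-(5x_2+\phi_+\phi')$. The only roots of $\psi$ at which $\phi>0$ are $x_2=\sigma:=(10+\sqrt{34})/4\in(3,4)$ and $x_2=4$.

The planar equilibria are therefore $(0,0)$, $(\sigma,\sigma)$ and $(4,4)$. At any other point $(\beta,\beta)$, solutions cross the diagonal transversally. They cross *upward* ($\dot x_2>0$) if $\beta\in(-\infty,0)\cup(\sigma,4)$, and *downward* if $\beta\in(0,\sigma)\cup(4,\infty)$.

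*Step 2: boundedness.* Consider a square $[-\rho,\rho]^2$ with $\rho\ge6$. On $x_1=\pm\rho$ we have $\pm\dot x_1\le0$. On $x_2=\pm\rho$ we have $\mp k_2\ge\rho\ge|k_1|$ and $\mp\phi'>0$. If $\pm\dot x_2\ge0$ there, then $\lambda|\phi'|\ge\rho$ and $\phi'\dot x_2\le0$, which imply (16). Thus $\pm\dot x_2<0$. By Nagumo's theorem the square is forward invariant, so all solutions are bounded in forward time.

*Step 3: an invariant region.* Define
$$\Omega_1=\{x_1\ge0,\ x_1+x_2\ge0,\ x_2\le3\},\qquad\Omega_2=\{3\le x_2\le4,\ 3+x_2/4\le x_1\le4\}.$$
On the edge $x_2=3$ of $\Omega_1$, we have $\dot x_2=k_2<0$. On the edge $x_1=0$, we have $\dot x_1\ge0$. On the edge $x_1+x_2=0$, we have $k_1=-k_2\le0$, $\phi'>0$ and $|s|\ge3$, so
$$\dot x_1+\dot x_2=\lambda(32|\dot x_1|-\phi').$$
A negative value would give $\lambda>0$ and $\dot x_2<|\dot x_1|<\phi'/32$, which imply (16). Hence $\Omega_1$ is forward invariant.

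On $\Omega_2$, put $\delta=4-x_2\in[0,1]$. There,
$$\phi\ge5,\quad-4\le\phi'\le0,\quad k_2\le-16,\quad|k_1|\le\delta/2,\quad x_2-x_1\le-3\delta/4 .$$
If $\dot x_2\le0$, then (14) gives $\lambda\ge5$. If $\dot x_2>0$, then $\lambda|\phi'|>16$. In both cases $\lambda\ge4$, so $|\dot x_1|\le\delta/256$. Since $\psi(4)=0$ and $\psi'=24s^2-23\le1$, we have $\psi\ge-\delta$. Now (15) gives
$$(1+\phi'^2)\dot x_2\le-\delta/2+\delta^2/1024,\qquad\text{hence}\qquad\dot x_2\le-\delta/36 .$$
For $\delta>0$, we obtain $\dot x_1<0$ on the edge $x_1=4$, and $\dot x_1-\dot x_2/4\ge\delta/144-\delta/256>0$ on the slanted edge. The vertex $(4,4)$ is an equilibrium. A solution can therefore leave $\Omega_2$ only through the edge $x_2=3$, which lies in $\Omega_1$.

It follows that $\Omega=\Omega_1\cup\Omega_2$ is forward invariant. Its diagonal points have $\beta\in[0,3]\cup\{4\}$, so it contains no upward crossing.

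*Step 4: every solution converges.* Suppose that a nonconstant solution crosses the diagonal infinitely often. Take a downward crossing at $(\beta_1,\beta_1)$ and the next crossing, at $(\beta_2,\beta_2)$, which is upward. On the arc between them, $x_2<x_1$ and $x_1$ decreases, so $\beta_2<\beta_1$.

If $\beta_2<0$, the arc contains a point with $x_2=0<x_1$, which lies in $\Omega_1$. Otherwise $\beta_2\in(\sigma,4)$ and $\beta_1>4$, so the arc contains a point with $x_1=4>x_2$. If $x_2\ge3$ there, the point lies in $\Omega_2$. If not, the arc has already met $x_2=3$ at a point of $\Omega_1$. In every case the solution enters $\Omega$ and never crosses upward again, a contradiction.

Hence $x_1$ is eventually monotone and converges. The $\omega$-limit set is invariant and lies in a line $x_1=\text{const}$, so $\dot x_1=0$ on it. It is therefore a single point of the diagonal, and this point is an equilibrium.

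*Step 5: the exceptional set is null.* At $(\sigma,\sigma)$ and $(4,4)$ we have $\lambda=\phi>0$. By (14) and (15), the planar Jacobian there is
$$\begin{bmatrix}-\theta/2&\theta/2\\-2\eta&\eta(2-\psi')\end{bmatrix},\qquad\theta=\frac1{1+32\phi},\quad\eta=\frac1{1+\phi'^2},$$
with determinant $\theta\eta\psi'/2$. Since $\psi'(\sigma)<0$, the first point is a saddle. At the second, $\psi'=1$ and the trace is $1/17-1/322>0$, so it is a source.

The initial conditions whose solutions do not tend to zero are thus the source and the stable set of the saddle. The latter is a countable union of locally Lipschitz images of a curve, so it has measure zero. □

## 7 Conclusions

We have studied how the matrix CBF that describes a given safe set affects a safety filter. The equilibria are the same for all strict pairs, but their stability need not be. Among regular pairs that make an undesirable equilibrium hyperbolic, the index is fixed when $MW$ is symmetric or has semidefinite symmetric part. Otherwise it is restricted only by parity and the uncontrollable modes. The examples show that this freedom can create a stable deadlock, and that it can remove one that no scalar pair removes.

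Our classification does not cover degenerate descriptions, such as diagonal matrices with several vanishing entries, and we have proved almost global convergence only for the system of Proposition 6.2. Characterizing the systems for which some matrix CBF achieves almost global convergence remains open.

## References

[1] Y. Chen, P. Mestres, J. Cortés, and E. Dall'Anese. Independence of closed-loop equilibria and stability from the choice of control barrier function for a given safe set. arXiv:2409.06808.

[2] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada. Control barrier functions: theory and applications. *European Control Conference*, 2019.

[3] M. F. Reis, A. P. Aguiar, and P. Tabuada. Control barrier function-based quadratic programs introduce undesirable asymptotically stable equilibria. *IEEE Control Systems Letters*, 5, 2021.

[4] X. Tan and D. V. Dimarogonas. On the undesired equilibria induced by control barrier function based quadratic programs. *Automatica*, 159, 2024.

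[5] P. Mestres, Y. Chen, E. Dall'Anese, and J. Cortés. Control barrier function-based safety filters: characterization of undesired equilibria, unbounded trajectories, and limit cycles. arXiv:2501.09289.

[6] P. Mestres, S. S. Mousavi, and A. D. Ames. Dynamical properties of safety filters for linear systems and affine control barrier functions. arXiv:2603.17401.

[7] S. S. Mousavi, P. Mestres, and A. D. Ames. Stability analysis in multi-constraint safety filters for linear systems. arXiv:2606.15942.

[8] A. K. Kiss, P. Mestres, A. Bartfai, S. S. Mousavi, and A. D. Ames. Regions of attraction of CBF-based safety filters for stable planar linear systems. arXiv:2610.21221.

[9] Y. Chen, P. Mestres, E. Dall'Anese, and J. Cortés. Safe policy optimization via control barrier function-based safety filters. arXiv:2604.01392.

[10] P. Ong, Y. Xu, R. M. Bena, F. Jabbari, and A. D. Ames. Matrix control barrier functions. arXiv:2508.11795.

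[11] S. G. Gessow, P. Ong, A. D. Ames, and B. T. Lopez. High-order matrix control barrier functions: well-posedness and feasibility via matrix relative degree. arXiv:2604.03450.

[12] S. G. Gessow, A. Wu, A. D. Ames, and B. T. Lopez. Optimal decay matrix control barrier functions: soundness and completeness for matrix safety constraints. arXiv:2610.18675.

[13] A. Allibhoy and J. Cortés. Control barrier function based design of gradient flows for constrained nonlinear programming. arXiv:2204.01930.

[14] A. Allibhoy and J. Cortés. Anytime solvers for variational inequalities: the (recursive) safe monotone flows. arXiv:2311.09527.

[15] Safe gradient flows for mean-covariance optimization. arXiv:2612.20354.

[16] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[17] A. Ostrowski and H. Schneider. Some theorems on the inertia of general matrices. *Journal of Mathematical Analysis and Applications*, 4, 1962.

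[18] D. Carlson. A new criterion for $H$-stability of complex matrices. *Linear Algebra and its Applications*, 1, 1968.

[19] S. Furtado and C. R. Johnson. Spectral variation under congruence. *Linear and Multilinear Algebra*, 49, 2001.

[20] M. E. Fisher and A. T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. *Proceedings of the Cambridge Philosophical Society*, 54, 1958.

[21] T. H. S. Abdelaziz and M. Valášek. Pole-placement for SISO linear systems by state-derivative feedback. *IEE Proceedings – Control Theory and Applications*, 151, 2004.

[22] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[23] R. FitzHugh. Impulses and physiological states in theoretical models of nerve membrane. *Biophysical Journal*, 1, 1961.
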